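# Crowding in the Minority Game Is Undecidable, Even with Random Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm can tell from the strategy allocation whether the Minority Game will be crowded in the long run. We consider two strategies per agent, taken from the Reduced Strategy Space, with one-point scoring and zero initial scores. From any counter machine we build populations of $N$ agents whose long-run variance is bounded independently of $N$ if the machine runs forever, and is of order $N^2$ if it halts. With real histories and a prescribed initial history, this holds surely. With random histories, where the Crowd-Anticrowd formula is exact, it holds with probability arbitrarily close to one. The allocations are specially designed and far from flat, and the memory length depends on the machine.

## 1 Introduction

A central hope in the study of Complex Systems is that the collective behavior of a population can be calculated from a description of its members. Casti, as quoted in [1], proposed Arthur's El Farol Problem [2] as the test case for such a theory. In its binary version, the Minority Game of Challet and Zhang [3], agents repeatedly choose between two actions and the less popular action wins. The main quantity to be calculated is the variance of the excess demand.

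Johnson, Choe, Gourley, Jarrett and Hui [1] respond to Casti with the Crowd-Anticrowd theory. They express the variance for a given strategy allocation $\Psi$ through the numbers of agents using each strategy and its opposite. They evaluate this expression for flat $\Psi$, and suggest that a single run with a particular $\Psi$ can be treated in the same framework. Other results encourage this hope. The game can be written as an explicit map [4], and it reduces to a finite Markov chain for large, evenly spread populations [5]. The history can also be replaced by a random one [6]. With a linear payoff, the stationary state is then obtained by minimizing a convex quadratic function [7].

In this paper we show that, with the original one-point scoring, the calculation is impossible for general $\Psi$. Even the crudest distinction, between a variance below $N^{\varepsilon}$ and one above $N^{2-\varepsilon}$, is undecidable. This is a worst-case statement about designed allocations, and it does not conflict with the results for flat or random ones.

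For real histories the proof is short, because the history can store the state of a program. Our main result concerns random histories. These store nothing, they shake all the score differences continually, and any step whose outcome depends on a score also disturbs that score. We overcome this with auxiliary crowds that undo the disturbance through an exact conservation law. The remaining errors grow sublinearly in time, and a computation carried out at an exponentially growing scale outruns them.

We use Minsky's counter machines [8], and we borrow three further ideas: computing with piecewise-constant flows [9], storing a counter $x$ as $2^{-x}$ [10], and ordering reactions with an oscillator [13]. The closest undecidability results we know concern constrained random walks with freely chosen transitions [11], stochastic chemical reactions [12] and replicator dynamics [14]. Recent results on markets [15] use programmable price paths or order routing. In the Minority Game, every agent merely plays the better of two look-up tables.

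## 2 B-A-R Systems with a Given Allocation

We consider the Binary Agent Resource (B-A-R) system of [1], with $N$ odd and resource level $N/2$. A history is a vector $\mu\in\{\pm1\}^m$, and $P=2^m$. A strategy is a function from histories to actions $\pm1$. All such functions form the Full Strategy Space (FSS). The Reduced Strategy Space (RSS) consists of the $2P$ signed products of bits of $\mu$, including the two constants.

Each agent holds two strategies, possibly equal, and $\Psi$ records how many agents hold each pair. She plays her higher-scoring strategy, breaking ties with her own fair coin. The excess demand $D[t]$ is the sum of all actions, and the winning action is $w[t]=-\operatorname{sgn}D[t]$. Every strategy $a$ then gains $a(\mu[t])w[t]$ points. Histories are *real* if $\mu_j[t]=w[t-j]$, and *random* if the $\mu[t]$ are independent and uniform. We write $\sigma_t^2$ for the empirical variance of $D[0],\dots,D[t-1]$.

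Suppose that $n_R$ agents have selected the RSS strategy $R$, and $n_{\bar R}$ its opposite. Averaging over a random history gives
$$
\mathbb E\,D^2=\sum_{R=1}^{P}(n_R-n_{\bar R})^2 . \tag{1}
$$
So the Crowd-Anticrowd formula of [1] is exact for random histories. What remains is to find its time average.

A *two-counter machine* has states $1,\dots,Q$ and counters $x_1,x_2\ge0$. It starts in state 1 and halts in state $Q$. Every other state carries one of two instructions:

- Increment a specified counter and go to a specified state.
- Test a specified counter. If it is zero, go to one specified state. Otherwise decrement it and go to another.

It is undecidable whether a given machine halts from empty counters. There is also a fixed machine for which halting from counters $(x,0)$, with $x$ as input, is undecidable [8].

**Theorem 1 (random histories).** *Fix $\delta>0$. There is an algorithm that turns any two-counter machine $M$ into a memory $m$, positive rational constants $C_0,c_0,N_1$, and an RSS allocation for each odd $N\ge N_1$, with the following property. Start $M$ from empty counters, and play the game with random histories and zero initial scores. Then with probability at least $1-\delta$,*
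$$
\limsup_{t\to\infty}\sigma_t^2\le C_0\ \text{ if $M$ never halts},\qquad
\liminf_{t\to\infty}\sigma_t^2\ge c_0N^2\ \text{ if $M$ halts}. \tag{2}
$$

**Theorem 2 (one population for all inputs).** *Fix $\delta>0$ and a machine $M$. There are $m,C_0,c_0,N_1$, and one RSS allocation for each odd $N\ge N_1$, with the following property. From any integer $x\ge0$ one can compute initial scores such that, with random histories, (2) holds with probability at least $1-\delta$ for $M$ started from $(x,0)$.*

**Theorem 3 (real histories).** *From any machine $M$, started with empty counters, one can compute $m$ and the following populations. They play with real histories, zero initial scores and initial history $(+,\dots,+)$. The conclusions hold for all outcomes of the tie-breaks.*

*(a) For some odd $N_0$ and every $N=N_0+kP$ with $k\ge1$, an RSS allocation such that $\sigma_t^2\le N_0^2$ if $M$ never halts, and $\liminf\sigma_t^2\ge(N-N_0)^2$ if it halts.*

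*(b) Three agents with FSS strategies such that $\limsup\sigma_t^2\le2$ if $M$ never halts, and $\sigma_t^2\to9$ if it halts.*

Taking $N$ large in Theorems 1 and 3(a) gives the following.

**Corollary.** *Fix $0<\varepsilon<1$. Consider RSS games with zero initial scores and $2^m\le N^\varepsilon$, with either random histories or real histories started from $(+,\dots,+)$. No algorithm distinguishes the allocations for which $\limsup\sigma_t^2\le N^\varepsilon$ with probability at least $0.99$ from those for which $\liminf\sigma_t^2\ge N^{2-\varepsilon}$ with probability at least $0.99$.*

## 3 Crowd-Reaction Formalism

**Crowds.** Take $\nu$ groups of identical agents, called crowds, with $2\nu\le m$. The $W_i$ members of crowd $i$ hold the strategies $\mu\mapsto\mu_{2i-1}$ and $\mu\mapsto\mu_{2i}$. Let $q_i$ be half the difference between the two scores, and put $\xi_i=(\mu_{2i-1}-\mu_{2i})/2$. Then
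$$
q[t+1]=q[t]+w[t]\,\xi(\mu[t]).
$$
The total action of the crowd is $W_i(\mu_{2i-1}+\mu_{2i})/2+W_iv_i\xi_i$. Here $v_i=\operatorname{sgn}q_i$ if $q_i\neq0$, and $v_i\in[-1,1]$ at a tie.

Call an agent *rigid* if her two strategies coincide. One crowd, called the *herd* and labelled $*$, has size $\Lambda$. We add an anticrowd of $\Lambda$ rigid agents who play the opposite of the herd's second strategy. All other crowd sizes are multiples of $W:=P$. For these crowds we cancel the terms $W_i(\mu_{2i-1}+\mu_{2i})/2$ with rigid agents.

Any function $\Omega:\{\pm1\}^m\to P\mathbb Z$ has integer Fourier coefficients. It is therefore the total action of an even number of rigid RSS agents. We add such a group, and finally one arbitrary agent, whose action is $\beta$. The population has size $N=N_0+2\Lambda$, where $N_0$ is odd and independent of $\Lambda$. Its excess demand is
$$
D=\Omega(\mu)+\sum_{i\ne *}W_iv_i\xi_i+\beta+2u\,\xi_*,\qquad |\beta|<W, \tag{3}
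$$
where $u$ is the number of herd members using their first strategy.

**Reactions.** Until further notice, histories are random. Call a step *quiet* if $q_*<0$ or $\xi_*=0$. On a quiet step the last term of (3) vanishes.

A *reaction* has a jump $J\in\{0,\pm1\}^\nu$ and a dyadic rate $p$. We reserve for it $pP$ histories on which $\xi=-J$. Every value of $\xi$ occurs on at least $4^{-\nu}P$ histories. Hence the reserved sets can be chosen disjoint if the rates sum to at most $4^{-\nu}$ and $m$ is large enough.

The reaction *fires* if one of its histories is drawn on a quiet step and $w=-1$. In that case $q$ moves by $J$ instead of $-J$. Put $\Sigma=\sum_{i\ne*}W_i$. By (3), our choice of $\Omega$ on the reserved histories produces three types of reaction.

- *Unconditional:* $\Omega=\Sigma+W$. The reaction fires whenever it is drawn on a quiet step.
- *Conjunctive:* $\Omega=W-\sum_{i\ne*}W_i|J_i|$. When so drawn, it fires if $J_iq_i<0$ for every $i\ne*$ with $J_i\neq0$. It does not fire if $J_iq_i>0$ for some such $i$.
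- *Governed by $h$:* $\Omega=0$, where $W_h$ exceeds the total size of the other crowds in the support of $J$ by at least $W$. When so drawn, it fires if $J_hq_h<0$, and does not fire if $J_hq_h>0$.

On unreserved histories we set $\Omega=-\Sigma-W$, so that $w=+1$ on quiet steps. We will never need to know the outcomes that these rules leave undetermined at ties.

Take $\Lambda>2N_0$. On a step that is not quiet, $w=-\xi_*$ unless $u<\Lambda/4$. We call this exception an *accident*. It requires $q_*=0$, and its conditional probability is at most $e^{-\Lambda/8}$. In particular, $q_*\le1$ at all times.

Let $X(t)$ count the accidents before time $t$, and let $F_\rho(t)$ count the firings of reaction $\rho$. Put $\zeta=1$ on quiet steps and $\zeta=-\xi_*$ on the others. For $i\ne*$ define $B_i(t)=\sum_{s<t}\zeta[s]\xi_i[s]$. This is a martingale, since $\zeta$ depends on the current history only through $\xi_*$. By construction,
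$$
\Big|q_i-B_i-2\sum_\rho J_{\rho i}F_\rho\Big|\le2X. \tag{4}
$$

**Programs.** A *program* is a finite set of rules acting on a vector $y$ of registers. Rule $r$ has an integer vector $\Delta_r$ and a finite set $I_r$ of *sensors*. Each sensor $i$ carries an integer linear form $\ell_i$, and the sets $I_r$ are disjoint. The intended meaning is: while $\ell_i(y)>0$ for all $i\in I_r$, move $y$ along $\Delta_r$. We call these inequalities the *guard* of the rule.

Two sensors are special. The *timer* has form zero and is the only sensor of one rule. The *trigger* belongs to no rule.

Represent each sensor by a crowd of size $W$. Choose an integer $H\ge1+\max_{i,r}|\ell_i(\Delta_r)|$. Give each rule a set $\mathcal H_r$ of $H$ further crowds, called its *buffers*, each of size $W(1+\text{number of sensors})$. For every rule $r$ and sensor $i$, choose $d_{hi}\in\{0,\pm1\}$, with as few nonzero entries as possible, such that
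$$
\sum_{h\in\mathcal H_r}d_{hi}=\ell_i(\Delta_r)+\mathbf 1[i\in I_r]. \tag{5}
$$
We use the following reactions, where $\mathbf e_i$ denotes a unit vector.

| Reaction | Jump | Type | Rate |
|---|---|---|---|
| input of $r$ | $\sum_{h\in\mathcal H_r}\mathbf e_h-\sum_{i\in I_r}\mathbf e_i$ | conjunctive | $\gamma$ |
| drain of $h$ | $-\mathbf e_h+\sum_id_{hi}\mathbf e_i$ | governed by $h$ | $8H\gamma$ |
| refill of $h$ | $\mathbf e_h-\sum_id_{hi}\mathbf e_i$ | unconditional | $\gamma$ |
| leak | $-\mathbf e_{\rm tim}$ | unconditional | $T^{-1/2}$ |
| cooling | $-\mathbf e_*$ | unconditional | $\gamma$ |
| heating | $\mathbf e_*-\mathbf e_{\rm trig}$ | conjunctive | $2\gamma$ |

Here $\gamma\le1/(128H^2)$ is a power of $1/2$, small enough that the rates other than the leak sum to at most $4^{-\nu}/2$. The number $T$ is a large power of 4. Parameters are chosen in the order: program, $\gamma$, $T$, $m$, $\Lambda$. Constants denoted by $C$, $C'$ or $O(\cdot)$ are computable from the program and $\gamma$.

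Define the *output* of rule $r$, and the registers, by
$$
o_r(t)=\frac2\gamma F_{\text{input of }r}(t),\qquad y(t)=\sum_r o_r(t)\Delta_r .
$$

We work on two events. The first is
$$
X(t)\le t/T^2\quad\text{for all }t. \tag{6}
$$
Tossing the herd's coins at every step, we can dominate $X$ by a sum of independent indicators. Doob's inequality for their running averages, which form a reversed martingale, shows that (6) fails with probability at most $T^2e^{-\Lambda/8}$.

The second event is that the martingale part $\mathcal M$ of each of the processes $B_i$, $q_i$, $|q_i|$ and $F_\rho$ satisfies
$$
|\mathcal M(t)-\mathcal M(s)|\le\sqrt{t-s}\,\log(t+T)\quad\text{for all }s<t. \tag{7}
$$
For each process, the Azuma–Hoeffding inequality bounds the failure probability by $\sum_t2t\,e^{-\log^2(t+T)/2}$. This tends to zero as $T\to\infty$.

**Lemma 1.** *There is $C$ such that, for large $\Lambda$ and on the event (7), the following hold with $E(t)=C[(t+T)^{3/5}+X(t)]$.*

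*(a) Every sensor other than the timer and trigger satisfies $|q_i/\gamma-\ell_i(y)|\le E$. The trigger satisfies this with $q_{\rm trig}+2F_{\rm heating}$ in place of $q_i$.*

*(b) For all $s<t$, $\ o_r(t)-o_r(s)\le2(t-s)+E(t)$.*

*(c) The output $o_r$ does not change at a step where $q_i<0$ for some $i\in I_r$. If $q_i>0$ for all $i\in I_r$ throughout $[s,t)$, then $o_r(t)-o_r(s)\ge t-s-E(t)$.*

*Proof.* Write $E_0=(t+T)^{3/5}+X(t)$. By *drift* we mean the conditional mean increment. For large $\Lambda$, accidents change the drift of any $q_i$ by at most $\gamma$.

Consider a buffer $h$. When $q_h<0$ its drain cannot fire, so its drift is at least $\gamma$. When $q_h>0$ the input cannot fire, and its drift is at most $3\gamma-16H\gamma\le-\gamma$. Applying (7) to the current excursion from zero gives
$$
|q_h(t)|\le1+\max_{x\ge0}\big(\sqrt x\log(t+T)-\gamma x\big)=1+\frac{\log^2(t+T)}{4\gamma}. \tag{8}
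$$

For a sensor $i$, consider the linear combination
$$
q_i+\sum_hd_{hi}q_h, \tag{9}
$$
summed over all buffers. It vanishes on the jump of every drain and every refill. By (5), it equals $\ell_i(\Delta_r)$ on the jump of the input of $r$. Part (a) now follows from (4), (7) and (8).

Part (b) follows from (7), since an input has rate $\gamma$. The first assertion of (c) holds because inputs are conjunctive.

For the second assertion, fix $h\in\mathcal H_r$. By (4), (7) and (8), the number of drains of $h$ in $[s,t)$ equals the number of its inputs and refills, up to $O(E_0)$. It is thus at most $2\gamma(t-s)+O(E_0)$. The drain fires at rate $8H\gamma$ whenever $q_h>0$. Hence $q_h>0$ on at most $(t-s)/(4H)+O(E_0)$ steps.

Next, $|q_h|$ has drift $1/2$ at zero and drift at least $-16H\gamma$ elsewhere. By (7) and (8), the number of steps with $q_h=0$ is at most
$$
32H\gamma(t-s)+O(E_0)\le\frac{t-s}{4H}+O(E_0).
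$$
So all $H$ buffers of $r$ are negative on at least $(t-s)/2-O(E_0)$ steps. On each of these steps the input fires with probability $\gamma$, and (7) completes the proof. ∎

We take $C\ge2/\gamma$, so that one firing changes an output by at most $E$. For large $T$, (6) gives
$$
E(t)\le t/100\quad\text{for all }t\ge T. \tag{10}
$$

Rules defined by linear forms have no scale of their own. The timer supplies one, and this will let us start from zero scores.

**Lemma 2.** *There are a rational $\eta>0$ and an integer $A\ge1$, depending only on $\delta$, such that the following holds for large $T$ and $\Lambda$. With probability at least $1-\delta$, the events (6) and (7) occur, $q_{\rm tim}>0$ on at least $\eta T$ consecutive steps before time $T$, and $q_{\rm tim}<0$ at all times $t\ge\tau:=2AT$.*

*Proof.* By (5), exactly one buffer $h$ has $d_{h,\rm tim}\ne0$, and that entry is 1. Put $V=B_{\rm tim}+B_h-2F_{\rm leak}$. Applying (4) to (9) gives
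$$
|q_{\rm tim}-V|\le|q_h|+4X. \tag{11}
$$
The increments of $V$ are independent and identically distributed, because the sign $\zeta$ does not alter the symmetric law of $\xi_{\rm tim}+\xi_h$. Their law is that of half a sum of four fair signs, with mass $p=T^{-1/2}$ moved from $+1$ to $-1$. It does not depend on the program.

By Donsker's theorem, $V(xT)/\sqrt T$, for $0\le x\le1$, converges to Brownian motion with drift $-2$. The limit is almost surely positive on some interval. So there is $\eta>0$ such that, for large $T$ and with probability at least $1-\delta/4$, we have $V>\eta\sqrt T$ on at least $\eta T$ consecutive steps before $T$.

Moreover,
$$
\mathbb E\,e^{pV(1)}=\cosh^4(p/2)-2p\sinh p\le1-p^2 .
$$
Thus $e^{pV(t)+p^2t}$ is a supermartingale. Outside an event of probability $e^{-A}\le\delta/4$, we get $V(t)\le A\sqrt T-t/\sqrt T$ for all $t$. In particular $V(t)\le-t/(2\sqrt T)$ for $t\ge\tau$.

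For large $T$, (6) and (8) show that the error in (11) is too small to change either sign. Finally, choose $T$ and then $\Lambda$ so that (6) and (7) each fail with probability at most $\delta/4$. ∎

## 4 Implementation of a Counter Machine

**The program.** Encode a configuration of $M$ as a vector $c=(c^0,\dots,c^{Q+2})$. Put $c^0=1$, $c^1=2^{-x_1}$ and $c^2=2^{-x_2}$. Put $c^{2+p}=1$ if the state is $p$, and $c^{2+p}=1/2$ otherwise.

The *pattern* $\kappa=\{i\ge1:c^i=1\}$ determines the next move. So the successive codes obey
$$
c^i_{k+1}=\theta_i(\kappa_k)\,c^i_k,\qquad\theta_i(\kappa)\in\{\tfrac12,1,2\},
$$
where all multipliers equal 1 in the halting state.

The registers are four clock hands $z_j$, four banks $b_j=(b_j^0,\dots,b_j^{Q+2})$, and two further registers $f$ and $g$. The index $j$ is taken modulo 4. A bank *shows* $\kappa$ if $4b^i>3b^0$ for $i\in\kappa$, and $4b^i<3b^0$ for the other $i\ge1$. *Window $j$* is open if
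$$
z_{j-1}>z_{j-2}\quad\text{and}\quad20z_{j-1}<z_j<50z_{j-1}.
$$
To *raise* a register with weight $a$ means that $\Delta_r$ is $a$ times its unit vector. The weight is 1 unless stated. The rules, for all $j$, $i$ and all patterns $\kappa$, are as follows.

- *Clock $j$.* While $z_{j-1}>50z_{j-2}$ and $z_j<100z_{j-1}$, raise $z_j$.
- *Data.* While window $j$ is open, $b_{j-1}$ shows $\kappa$, and $b_j^i<50\,\theta_i(\kappa)\,b_{j-1}^i$, raise $b_j^i$.
- *Alarm,* for halting patterns $\kappa$. While window $j$ is open and $b_{j-1}$ shows $\kappa$, raise $f$ with weight 100.
- *Latch.* While $f>g$, raise $f$ with weight 10.
- *Time.* Always raise $g$.
- *Load.* Its sensor is the timer, and its vector is $2Ky^0$.

The vector $y^0$ has $(z_0,z_1,z_2,z_3)=(2,0,1,100)$, $b_3=c_0$ and $g=1$, with all other entries zero. Here $c_0$ denotes the initial code. The integer $K$ satisfies $K\ge6\cdot10^4\,GA/\eta$, where $G$ is the total weight of the other rules. The trigger has the form $f-2g$. Note that every register is a nondecreasing integer.

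We work on the event of Lemma 2. Say that a guard *holds safely* if all its forms exceed $E$, and *fails safely* if one of them is below $-E$. By Lemma 1, a rule runs at speed between 1 and 2, up to the error $E$, while its guard holds safely. It stands still while its guard fails safely.

**Starting up.** The load rule has output at least $\eta T/2$, and it never acts after time $\tau$. Every other rule has output at most $3\tau$ by then. Put $U=2Ko_{\rm load}(\tau)$, so that $U\ge K\eta T\ge\tau$. By the choice of $K$,
$$
0\le y(\tau)-Uy^0\le10^{-4}U\quad\text{in every coordinate}. \tag{12}
$$
For $t\ge\tau$ we also have $t-E\le g\le U+2t+E$.

Let $t^*$ be the first time $t\ge\tau$ at which $f\ge\frac32g$. For $\tau\le t<t^*$, Lemma 1(a) and (10) give $q_{\rm trig}/\gamma\le-g/2+E<0$. So heating does not fire, and $q_*$ has drift at most $-2\gamma$. For large $T$, (7) gives
$$
q_*(t)\le1-2\gamma(t-\tau)+\sqrt t\,\log(t+T)<0\qquad(2\tau\le t\le t^*). \tag{13}
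$$
No accident occurs in this range. By (6), none occurs earlier either, since $2\tau<T^2$. Hence $X=0$ up to time $t^*$.

**The computation.** Write $x\approx_\epsilon x'$ for $|\log(x/x')|\le\epsilon$. Define
$$
t_0=\tau,\qquad Y_k=z_{k-2}(t_k),\qquad t_{k+1}=t_k+20000\,Y_k ,
$$
and call $[t_k,t_{k+1})$ *stage $k$*.

**Lemma 3.** *For large $T$ there are numbers $\epsilon_k\le0.01$ such that, at each time $t_k\le t^*$,*
$$
z_{k+1}\le Y_k\le z_k\le1000Y_k,\qquad z_{k-1}\approx_{\epsilon_k}100Y_k,\qquad b^i_{k-1}\approx_{\epsilon_k}50^kUc_k^i . \tag{14}
$$
*Moreover, $t^*$ is finite if and only if $M$ halts.*

*Proof.* For $k=0$, (14) follows from (12) with $\epsilon_0=10^{-3}$. We show inductively that (14) persists, that $99Y_k\le Y_{k+1}\le102Y_k$, and that $b_k$ is the only bank that changes in stage $k$. All assertions refer to times up to $t^*$.

Write $Y=Y_k$. The induction hypothesis gives $99^kU\le Y\le2\cdot102^kU$ and $t_{k+1}\le21000Y$. Since $X=0$ and $102^{3/5}<17$, throughout the stage
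$$
E\le\omega:=C'U^{3/5}17^k .
$$
For large $T$, this is as small a fraction of $25^kU$, and hence of $Y$, as we wish.

*The hand $z_{k-2}=z_{k+2}$ stays at rest.* As long as it does, clock $k-1$ can act only when $z_{k-1}\le100Y+\omega$. Therefore
$$
99Y\le z_{k-1}\le\max\{z_{k-1}(t_k),\,100Y+2\omega\}\le102Y. \tag{15}
$$
Clock $k+1$ cannot act until $z_k\ge4900Y$, and Lemma 1(b) gives $z_{k+1}\le41000Y$. So either $z_{k+1}\le Y\le z_k$ or $z_k\ge4900Y$. In both cases
$$
z_{k+1}\le9z_k . \tag{16}
$$
The guard of clock $k+2$ therefore fails safely, and that clock never acts in this stage.

*The clock advances.* The guard of clock $k$ holds safely until $z_k\ge100z_{k-1}-\omega$, which takes at most $11000Y$ steps. From then on,
$$
100z_{k-1}(t_k)-\omega\le z_k\le100z_{k-1}+2\omega. \tag{17}
$$
For the remaining $9000Y$ or more steps, the guard of clock $k+1$ holds safely. At the end of the stage, therefore, $8000Y\le z_{k+1}\le41000Y$.

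Now $Y_{k+1}=z_{k-1}(t_{k+1})$. By (15) it lies in $[99Y,102Y]$, and it is at most $e^{\epsilon_k}z_{k-1}(t_k)+2\omega$. Together with (17), this proves the clock assertions of (14) at $t_{k+1}$, with tolerance $\epsilon_k+O(\omega/Y)$.

*Only window $k$ opens.* Window $k-1$ fails safely by (15), and window $k+1$ by (16). Window $k+2$ would need both $z_{k+1}>z_k\ge Y$ and $20z_{k+1}<Y$. One of these fails by at least $Y/2$. So $b_k$ is the only bank that changes. Window $k$ is safely open while $2500Y\le z_k\le4500Y$. By Lemma 1(b), this lasts at least $900Y$ steps.

*One move of $M$ is made.* By (14), the frozen bank $b_{k-1}$ shows $\kappa_k$ with margin at least $50^kU/2$. Every other pattern fails by the same margin. Thus the only rule that can change $b_k^i$ is the one with target $50\,\theta_i(\kappa_k)\,b^i_{k-1}$. This target lies between $25^kU$ and $102Y$.

The register $b_k^i$ starts below its target. For $k\le2$ this follows from (12). For $k\ge3$ the register still holds its value from time $t_{k-3}$, and the quantity $50^kUc^i_k$ grows by a factor of at least 25 at each move. By Lemma 1(c), $b_k^i$ comes within $\omega$ of its target while the window is open, and it never exceeds the target by more than $2\omega$.

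This proves (14) at $t_{k+1}$, with
$$
\epsilon_{k+1}=\epsilon_k+O\big(U^{-2/5}(17/25)^k\big).
$$
The increments are summable, and for large $T$ their sum is below $0.009$.

*The alarm.* Suppose $M$ never halts. Then no alarm rule acts between $\tau$ and $t^*$. By (12), $f(\tau)\le g(\tau)/2$, so the guard of the latch fails safely as long as $f$ has not moved. Hence $f$ never moves, and $t^*=\infty$.

Suppose instead that $\kappa_k$ is a halting pattern and $t^*=\infty$. During stage $k$ the alarm raises $f$ by at least $100(900Y-\omega)\ge80000Y$, while $g\le43000Y$. This contradicts the definition of $t^*$. ∎

**Proof of Theorem 1.** If $M$ never halts, then $t^*=\infty$. By (13), the herd and its anticrowd cancel exactly at all times $t\ge2\tau$. Hence $|D|\le N_0$ at those times, and $\limsup\sigma_t^2\le N_0^2$.

If $M$ halts, then $t^*<\infty$. Accidents may now occur, but (10) still holds. Suppose the guard of the latch has held safely on $[t^*,t)$. Then Lemma 1 gives
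$$
(f-g)(t)\ge\tfrac12g(t^*)+8(t-t^*)-11E(t)\ge\tfrac12t-12E(t)>E(t).
$$
By induction it holds safely forever. Consequently, for large $t$,
$$
f-2g\ge6(t-t^*)-\tfrac12g(t^*)-12E\ge5t .
$$
Since $2F_{\rm heating}\le4\gamma t+o(t)$, Lemma 1(a) shows that $q_{\rm trig}$ is eventually positive.

From then on, $q_*$ has drift $2\gamma$ when it is negative, and drift at least $-1$ otherwise. Let $Z(t)$ count the steps before $t$ with $q_*\ge0$. By (7),
$$
1\ge q_*(t)\ge2\gamma\,(t-Z)-Z-o(t),
$$
so $\liminf Z(t)/t\ge\gamma$.

On each step counted by $Z$, with conditional probability at least $1/4$ we have $\xi_*\ne0$ and $u\ge\Lambda/2$. In that case $|D|\ge\Lambda-N_0$. On every step the conditional mean of $D$ is at most $N_0$ in absolute value, because $u$ is independent of the current history. The strong law for bounded martingale differences now gives
$$
\liminf\sigma_t^2\ge\frac\gamma4(\Lambda-N_0)^2-N_0^2\ge\frac{\gamma}{20}N^2
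$$
for large $\Lambda$. Every large odd $N$ has the form $N_0+2\Lambda$.

The numbers $\eta$ and $A$, and the threshold in Donsker's theorem, depend only on $\delta$. They can be built into the algorithm. All other requirements on $T$, $m$ and $\Lambda$ are explicit inequalities with computable constants. ∎

**Proof of Theorem 2.** Delete the load rule, the timer and the leak. The population then no longer depends on $T$.

Given $x$, let $y^0$ contain the code of the configuration with counters $(x,0)$. Label the first step of the game $\tau=T$, and put $U=T$ and $y(t)=Uy^0+\sum_ro_r(t)\Delta_r$. Start the buffers at zero, each sensor at $q_i=\gamma\ell_i(Uy^0)$, and the herd at $q_*=-T$. These values are integers when $T$ is a large power of 4. Lemma 1 holds as before, and (12) is exact.

Replace (6) by the event that $X(t)\le t/(200C)$ for all $t$. It fails with probability at most $200Ce^{-\Lambda/8}$, whatever $T$ is, and it still implies (10). The new initial value of $q_*$ makes it negative throughout $[\tau,t^*]$, by the estimate in (13). So again $X=0$ up to $t^*$.

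In Lemma 3, the lower bound on the targets loses a factor $2^{-x}$. We absorb this by choosing $T$ large in terms of $x$. The rest of the proof is unchanged. ∎

**Proof of Theorem 3.** Histories are now real. Use (3) with two crowds of size $W$ and no herd. Setting $\Omega=\mp3W$ at a history forces the outcome $\pm1$ there.

Define the blocks of outcomes
$$
[0]=(-,+,+,+,+),\qquad[l]=(-,\underbrace{+,\dots,+}_{l-1},-,+,+,+,+)\quad(1\le l\le4).
$$
Suppose a block $[l]$ is preceded by four pluses. For $1\le j\le4$, the sum of $w[t]w[t-j]$ over the block equals its length, minus four times its number of minuses, plus $4\cdot\mathbf 1[j=l]$. Hence $[2i-1]$ adds 2 to $q_i$, and $[2i]$ subtracts 2. Neither has any net effect on the other crowd, and $[0]$ has no net effect on either.

We store counter $i$ as $q_i=4x_i-2$, and initialize both counters by forcing $[2][4]$. A move from state $p$ begins with a forced *marker*, consisting of $[0]$, then $200+p$ pluses, then $[0]$. The move continues as follows.

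- To increment counter $i$, force $[2i-1][2i-1]$.
- To test counter $i$, force a minus followed by $2i-2$ pluses. Now $q_i$ still has its stored value, $\xi_i=-1$, and the other crowd has $\xi=0$. Set $\Omega=0$, so that the next outcome is $\operatorname{sgn}q_i$. If it is plus, complete the block $[0]$ and force $[2i][2i]$, which decrements the counter. If it is minus, complete $[2i-1]$ and force $[2i]$, which restores the counter.
- In the halting state, force alternating outcomes forever.

With $m=2Q+500$, these instructions depend only on the history. Indeed, a history ending in ten alternating outcomes occurs only after halting. Otherwise, look for the last run of more than four pluses enclosed by minuses. Its length identifies the state, and the outcomes after it identify the position in the move and the result of any test. If there is no such run, we are in the initial segment, and the first minus, if any, gives the position. So a single computable function $\Omega$ implements all the instructions.

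(a) The two fully alternating histories are negatives of each other. Exactly $P/2$ RSS strategies lose on both, namely one sign of each product of an odd number of bits. Add $2k$ rigid agents for each of them. By orthogonality, their actions cancel on every other history. If $M$ never halts, then $|D|\le N_0$ always. If it halts, then eventually $D$ alternates in sign with $|D|\ge kP=N-N_0$.

(b) Let agent 3 be rigid. For $i=1,2$, give agent $i$ two strategies whose half-difference equals $\xi_i$ during the blocks addressed to counter $i$, and zero elsewhere. The stored values then evolve as before, and at each history at most one agent has disagreeing strategies.

If there is such an agent, the other two play the losing action at a forced step, and opposite actions at a test. If there is none, two agents lose and one wins. The exception is on the fully alternating histories, where all three lose.

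If $M$ halts, $D$ eventually alternates between $3$ and $-3$. If not, $|D|=1$ throughout each marker. A marker has at least 211 steps and the rest of a move has at most 23, so $\limsup\sigma_t^2\le1+8\cdot23/234<2$. ∎

## 5 Conclusion and Discussions

With random histories, the Crowd-Anticrowd formula (1) is exact for every RSS allocation. We have shown that no algorithm can evaluate its long-run average for general $\Psi$, even to the leading power of $N$. Some restriction on the allocation, such as the flatness assumed in [1], is therefore necessary in any effective theory of the kind Casti asked for.

Simulation does not avoid the difficulty. The law of $\sigma_t^2$ at any finite time is computable. So the time after which a simulation reliably lies on the correct side of $\sigma^2=N$ has no computable bound in terms of $\Psi$.

The effect does not require exact tuning of the whole population. In the proof of Theorem 1, $W$ may be any multiple of $P$, and we used only that $|\beta|<W$. The single extra agent can therefore be replaced by $W-1$ agents with arbitrary strategies. Taking $\Lambda$ to be a large fixed multiple of $W$ leaves a small but fixed fraction of the population arbitrary, while keeping any prescribed ratio between the two variances. Other B-A-R resource levels are reached by adding agents who never attend, or by adding agents who always attend and raising the resource level by their number.

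Our results do not cover randomly drawn allocations or the linear payoff, and the memories we use are large. We also leave open whether Theorem 1 holds with probability one, and whether it holds at one fixed memory with zero initial scores.
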